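# Identifying and Learning the Hidden Aspects in Elimination by Aspects

Claude

*Autonomous unpublished manuscript*

## Abstract

Elimination by aspects (EBA) is a classical model of choice among similar items. Each item is a set of weighted binary features, called aspects, which in learning applications are hidden. In this paper, we determine when choices reveal the aspects, assuming that every item has one private aspect. With three items, or with no shared aspect, the model is never identifiable. For every other aspect structure on at least four items, almost all weights are identifiable among all EBA models. If each item has at most $t$ aspects, it suffices to offer about $\log_2 t+2$ items at a time (and at least four), and we find the exact threshold. We also recover all aspects of $n$ items from the choice probabilities of $O(n^2t^2)$ such small sets. For randomly perturbed weights, $n^{O(1)}t^{O(\log t)}$ sampled choices and arithmetic operations suffice.

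## 1 Introduction

Predicting which item a person will select from an offered set, or *slate*, is a basic task in recommendation and preference learning. Luce's model [11], the multinomial logit, is easy to learn but ignores the fact that similar items compete with each other. Tversky's *elimination by aspects* [15, 16] was designed to capture this effect, and it remains a reference model in machine learning [6, 13, 14]. The chooser draws an aspect with probability proportional to its weight, discards the items lacking it, and repeats until one item is left.

Let $\Omega=\{1,\dots,n\}$. We identify an aspect with the nonempty proper subset $a\subset\Omega$ of items having it. The aspect *splits* a slate $S$ if $\emptyset\ne a\cap S\ne S$. A *model* is a vector of weights $u(a)\ge0$ such that every pair of items is split by an aspect of positive weight. The choice distribution $P_S\in\mathbb R^\Omega$ is a point mass when $|S|=1$, and otherwise

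$$
P_S=\frac1{W(S)}\sum_{a\text{ splits }S}u(a)P_{a\cap S},\qquad W(S)=\sum_{a\text{ splits }S}u(a).\tag{1}
$$

We write $p_{xy}=P_{\{x,y\}}(x)$.

The support $\mathcal A$ of $u$ is its *structure*. Singletons are *private* aspects, and all other aspects are *shared*. Throughout, we assume that the true model has $v_x=u(\{x\})>0$ for every item $x$. The shared aspects may overlap arbitrarily. If there are none, we obtain Luce's model. We denote by $t$ the largest number of aspects of one item, including its private aspect.

Can $\mathcal A$ and $u$ be recovered from choices? A small example shows that some care is needed. Take three items with private weights $(5,4,3)$, and give $\{1,2\},\{1,3\},\{2,3\}$ the weights $6,12,30$. Then

$$
p_{12}=\tfrac13,\qquad p_{13}=\tfrac14,\qquad p_{23}=\tfrac25,\qquad P_\Omega=\left(\tfrac16,\tfrac26,\tfrac36\right).
$$

Although 80% of the weight is shared, these are exactly the probabilities of Luce's model with weights $(1,2,3)$.

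### 1.1 The Identifiability Problem

We say that $u$ is *identified by slates of size $k$* if every model with the same $P_S$ for all $|S|\le k$ is a multiple of $u$. The competing model may have any structure and any number of aspects.

Tversky and Sattath [17] studied representation and uniqueness when the aspects form a tree. Batsell et al. [1] derived linear equations for the $2^n-2$ possible weights, and Park and Choi [12] examined the number of free parameters. Görür, Jäkel and Rasmussen [6] inferred hidden aspects by Markov chain Monte Carlo, noting that different structures can produce the same pairwise probabilities. To our knowledge, it has remained open which structures are identifiable among all models, and how large the slates must be.

Let $t_k=2^{k-1}$ for odd $k$, and $t_k=2^{k-1}-1$ for even $k$. "Almost every" refers to Lebesgue measure on $(0,\infty)^{\mathcal A}$.

**Theorem 1.** *Suppose that $n\ge4$, that $\mathcal A$ has a shared aspect, that $k\ge4$, and that $t<t_k$. Then almost every model with structure $\mathcal A$ is identified by slates of size $k$. These conditions are sharp:*

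1. *If $n=3$, or if $n\ge3$ and there is no shared aspect, then no model with structure $\mathcal A$ is identified, even by all slates.*
2. *For every structure with $n\ge4$, a nonempty open set of weights is not identified by slates of size 3.*
3. *For every $k\ge4$, there is a structure with $t=t_k$ for which no weights are identified by slates of size $k$.*

The exceptional null set cannot be removed. For example, if $u(a)$ depends only on $|a|$, then every $P_S$ is uniform.

### 1.2 The Learning Problem

Now suppose that a learner selects slates and observes independent choices from them. For tree-structured similarity, efficient recovery is known in the related nested logit model [2]. For arbitrary overlaps, the best guarantee we know treats EBA as a general random utility model. Chierichetti et al. [4] learn such models to constant additive error in time $n^{O(\sqrt n)}$, using slates of size $O(\sqrt n)$. That guarantee holds for all weights, but it concerns the choice probabilities and does not recover aspects.

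**Theorem 2.** *Let $n\ge4$ and $k=\max\{4,\lfloor\log_2(t+1)\rfloor+2\}$. There are learners, offering only slates of size at most $k$, with the following guarantees for every unknown structure $\mathcal A$.*

*(a) For almost every $u$, the first learner recovers $u$ up to scale from the exact distributions of $O(n^2t^2)$ slates, using $\mathrm{poly}(n,t)$ arithmetic operations.*

*(b) Suppose the weights $u(a)$, $a\in\mathcal A$, are independent, lie in $[1/\phi,1]$, and have densities at most $\phi$, where $\phi\ge2$. Given $t,\phi$ and $\epsilon,\beta\in(0,1/2)$, the second learner uses*

$$
(n/\beta)^{O(1)}\,(t\phi)^{O(k)}\,\epsilon^{-2}
$$

*sampled choices and arithmetic operations. With probability at least $1-\beta$ over the weights and the choices, it returns $\mathcal A$ exactly, and all weights with relative error at most $\epsilon$ up to a common scale.*

Part (b) is a smoothed analysis, in which the structure is adversarial and only the weights are perturbed. The bound is polynomial in $n$ whenever $t$ and $\phi$ are $2^{O(\sqrt{\log n})}$.

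The output also predicts choices on all slates, however large. By (1), $P_S(x)$ is a sum of products of at most $t$ ratios, because an elimination ending in $x$ uses distinct aspects of $x$. Every choice probability is therefore recovered within a factor $\left(\frac{1+\epsilon}{1-\epsilon}\right)^t$.

The slate size in Theorem 2 is within one of the threshold in Theorem 1. Moreover, identification requires $\Omega(n^2/k^2)$ slates of size $k$. Indeed, if $x$ and $y$ are never offered together, we can lower $v_x$ and $v_y$ and raise $u(\{x,y\})$ by the same small amount without changing any observation.

### 1.3 Intersections from Comparisons

Let $f_x$ be the total weight of the aspects of $x$, and let $m_{xy}$ be the weight common to $x$ and $y$. Then

$$
p_{xy}=\frac{f_x-m_{xy}}{f_x+f_y-2m_{xy}}.\tag{2}
$$

This is the probability that the minwise hash of one set is smaller than that of another, given that the two hashes differ. Li and König [10] showed how to estimate an intersection from the order of two minwise hashes when the set sizes are known. In (2), the comparison determines $m_{xy}$ if $f_x$ and $f_y$ are known and unequal.

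We need intersections of every order, and we do not know the sizes. Section 2.1 extends (2) to larger slates, where $f_x\ne f_y$ becomes the condition that the best and the worst item have different distributions. Section 2.2 recovers the sizes from slates of four items. Section 3 turns these equations into estimators.

## 2 Equations for the Aspect Weights

Fix the true probabilities $P$. For a real vector $\delta$ indexed by the nonempty subsets of $\Omega$, define

$$
R_S(\delta)=\sum_{a:\,a\cap S\neq\emptyset}\delta(a)\,(P_{a\cap S}-P_S),\qquad m_\delta(T)=\sum_{a\supseteq T}\delta(a).
$$

The entry $\delta(\Omega)$ does not affect any $R_S$. Since the coordinates of $R_S$ sum to zero, $R_S(\delta)=0$ exactly when $\sum_{a\cap S\ne\emptyset}\delta(a)P_{a\cap S}$ is a multiple of $P_S$.

The *restriction* of $\delta$ to $T$ is given, for $\emptyset\ne b\subseteq T$, by

$$
\delta_T(b)=\sum_{a:\,a\cap T=b}\delta(a)=\sum_{b\subseteq T'\subseteq T}(-1)^{|T'|-|b|}\,m_\delta(T').\tag{3}
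$$

For $S\subseteq T$, the vector $R_S(\delta)$ depends only on the entries $\delta_T(b)$ with $b\ne T$. The corresponding entries of $u_T$ form a model on $T$ with the same choice probabilities as $u$.

The first lemma expresses the linearity in the weights that was also exploited in [1].

**Lemma 1.** *A model $u'$ has the same choice probabilities as $u$ on all slates of size at most $k$ if and only if $R_S(u')=0$ for all these slates.*

**Proof:** The equation $R_S(u')=0$ says that $P$ satisfies (1) at $S$ with the weights $u'$. This recursion has a unique solution, by induction on $|S|$. $\Box$

### 2.1 The Best and the Worst Item

We use a known random ranking representation of EBA (see [9, 16]). Give each $a\in\mathcal A$ an independent exponential clock of rate $u(a)$. Rank $x$ above $y$ if the first aspect to ring among those splitting $\{x,y\}$ contains $x$. This is a lexicographic order, and by memorylessness its top item in $S$ has distribution $P_S$.

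Let $Q_S$ be the distribution of the bottom item in $S$. Inclusion–exclusion gives

$$
Q_S=\sum_{\emptyset\ne T\subseteq S}(-1)^{|T|-1}P_T,\qquad P_S=\sum_{\emptyset\ne T\subseteq S}(-1)^{|T|-1}Q_T.\tag{4}
$$

Thus $Q_S$ can be computed from ordinary choices. Define $\kappa(S)=\|Q_S-P_S\|_\infty\le1$.

**Lemma 2.** *For every $\delta$ and $S$,*

$$
R_S(\delta)=\sum_{\emptyset\ne T\subseteq S}(-1)^{|T|-1}\,m_\delta(T)\,(Q_T-P_S).\tag{5}
$$

*In particular, if $\kappa(S)>0$, the equation $R_S(\delta)=0$ determines $m_\delta(S)$ linearly from the values $m_\delta(T)$, $\emptyset\ne T\subsetneq S$.*

**Proof:** For nonempty $b$, we have $\sum_{\emptyset\ne T\subseteq b}(-1)^{|T|-1}=1$. Hence (4) gives $P_b-P_S=\sum_{\emptyset\ne T\subseteq b}(-1)^{|T|-1}(Q_T-P_S)$. Put $b=a\cap S$, multiply by $\delta(a)$, and sum over $a$. $\Box$

**Lemma 3.** *For distinct $x,y\in S$,*

$$
\frac{\partial}{\partial v_y}\big(P_S(y)-Q_S(y)\big)\ge\frac{v_x}{W(S)^2}.
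$$

*Consequently, for almost every $u$, we have $\kappa(S)>0$ whenever $|S|\ge2$.*

**Proof:** Making the clock of $\{y\}$ ring earlier can only improve the rank of $y$. Thus $Q_S(y)$ is nonincreasing in $v_y$, and every $P_b(y)$ is nondecreasing. By (1),

$$
W(S)\big(1-P_S(y)\big)=\sum_{a\text{ splits }S,\ a\ne\{y\}}u(a)\big(1-P_{a\cap S}(y)\big).
$$

The right side is nonincreasing in $v_y$, while $\partial W(S)/\partial v_y=1$. Therefore

$$
\frac{\partial P_S(y)}{\partial v_y}\ge\frac{1-P_S(y)}{W(S)}\ge\frac{v_x}{W(S)^2}.
$$

With the other weights fixed, at most one value of $v_y$ gives $\kappa(S)=0$. $\Box$

### 2.2 Three Items Versus Four Items

Lemma 2 leaves the singleton values $m_\delta(\{x\})$ to be determined. In two cases, the equations have an extra solution.

**Lemma 4.** *Each of the following vectors, with all unlisted entries zero, satisfies $R_S(\delta)=0$ for all $S$.*

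*(a) For any model on three items, with $\{x,y,z\}=\Omega$,*

$$
\delta(\{x\})=-p_{xy}p_{xz},\qquad\delta(\{x,y\})=p_{xz}p_{yz}.
$$

*(b) For Luce's model on $n\ge3$ items,*

$$
\delta(\{x\})=-v_x^2\sum_{y\ne x}v_y,\qquad\delta(\{x,y\})=v_xv_y(v_x+v_y).
$$

**Proof:** (a) The restriction to $\{x,y\}$ gives the two singletons the weights $(1-p_{xz}-p_{yz})\,(p_{xy},p_{yx})$, so $R_{\{x,y\}}=0$. The $x$ coordinate of $\sum_a\delta(a)P_a$ is $p_{xy}p_{xz}(-1+p_{yz}+p_{zy})=0$, so $R_\Omega=0$.

(b) For $x\in S$, the $x$ coordinate of $\sum_{a\cap S\ne\emptyset}\delta(a)P_{a\cap S}$ is

$$
-v_x^2\sum_{y\ne x}v_y+\sum_{y\in S\setminus\{x\}}v_x^2v_y+\sum_{y\notin S}v_xv_y(v_x+v_y)=v_x\sum_{y\notin S}v_y^2.
$$

The vector is therefore a multiple of $P_S$. $\Box$

For a set $Z$ of four items, let $M_Z$ be the matrix of the equations $R_S=0$, $S\subseteq Z$, in the 14 unknowns $\delta_Z(b)$, $\emptyset\ne b\subsetneq Z$. Its entries are differences of choice probabilities. Because $M_Zu_Z=0$, its rank is at most 13.

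Call $Z$ *informative* if some $a\in\mathcal A$ has $|a\cap Z|\in\{2,3\}$. If $Z$ is not informative, then $u_Z$ is a Luce model, and Lemma 4(b) shows that the rank is at most 12.

**Lemma 5.** *If $Z$ is informative, some $13\times13$ minor of $M_Z$ is a nonzero rational function of the positive entries of $u_Z$. Hence, for almost every $u$, the null space of $M_Z$ is spanned by $u_Z$.*

**Proof:** See Appendix A. $\Box$

### 2.3 Proof of Theorem 1

Take $u$ outside the null sets of Lemmas 3 and 5, and let $u'$ agree with $u$ on slates of size at most $k$. Choose a triple $B$ with two items inside a shared aspect and one outside it.

Every $Z=B\cup\{y\}$ with $y\notin B$ is informative. Hence $u'_Z=\lambda u_Z$ on the nonempty proper subsets of $Z$. The factor $\lambda=W'(B)/W(B)>0$ does not depend on $y$.

Put $\delta=u'-\lambda u$. Then $m_\delta(\{x\})$ is constant on each such $Z$, and thus on $\Omega$. Choose the free entry $\delta(\Omega)$ to make this constant zero. By Lemma 2 and induction, $m_\delta(T)=0$ for $1\le|T|\le k$.

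We finish with a parity count, as in Kahle's proof that marginal polytopes are neighborly [8]. If $\delta\ne0$, choose a minimal nonempty $T$ with $m_\delta(T)\ne0$, and let $j=|T|\ge k+1$. By (3),

$$
\delta_T(b)=(-1)^{j-|b|}m_\delta(T).
$$

Thus $\delta_T$ is negative on all nonempty subsets of one parity. Since $u'\ge0$, each such proper subset equals $a\cap T$ for some $a\in\mathcal A$. A fixed $x\in T$ lies in $2^{j-2}$ subsets of each parity.

- If the negative parity is odd, then $t_{j-1}$ of these subsets are proper.
- If it is even, then at least $2^{j-2}-1$ are proper, and $x$ also has its private aspect.

In both cases $t\ge t_{j-1}\ge t_k$, a contradiction. Hence $u'=\lambda u$.

It remains to prove the three sharpness statements.

1. The vectors in Lemma 4 are negative on singletons and positive on pairs. For small $\theta>0$, the vector $u+\theta\delta$ is therefore a model which is not a multiple of $u$. Lemma 1 applies.

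2. Suppose $\kappa>0$ on all pairs and triples. On a triple $T$, the equations have three independent solutions: $u_T$, the vector of Lemma 4(a), and the unit vector at $T$. By Lemma 2, a solution is determined by its three singleton values of $m$, so these values can be prescribed arbitrarily. The resulting pair values agree across triples, again by Lemma 2. Set $m=0$ on larger sets and invert using (3). For every $g\in\mathbb R^n$, we obtain a unique vector $\delta(u,g)$, supported on sets of size at most 3, which has $m_\delta(\{x\})=g_x$ and solves all equations with $|S|\le3$. It is continuous in $u$.

   Now take a Luce model $u_0$ satisfying Lemma 3. Define $\omega$ by $m_\omega(T)=1$ for $1\le|T|\le3$ and $m_\omega(T)=0$ for larger $T$. Then $\omega=1$ on triples. By (5), $\omega$ solves the equations with $|S|\le3$, because the unit vector at $\Omega$ does. Adding a small positive multiple of $\omega$ to the vector of Lemma 4(b) gives a vector $\delta(u_0,g)$ which is negative on singletons and positive on pairs and triples. The same signs hold for $\delta(u,g)$ whenever $u$ is near $u_0$. This includes an open set of weights with structure $\mathcal A$, and we conclude as in statement 1.

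3. Let $n=k+1$, and let $\mathcal A$ consist of the proper subsets of odd size, so that $t=t_k$. Take $\delta(a)=(-1)^{|a|}$. Its restriction to any $S\ne\Omega$ vanishes, as we see by toggling an item outside $S$. For small $\theta>0$, the vector $u+\theta\delta$ is a model with a different support and the same probabilities on slates of size at most $k$. $\Box$

## 3 Estimators for the Hidden Aspects

Equations (3) and (5) give the restriction of $u$ to any small set of items. We now choose a few small sets from which all aspects can be assembled. In this section, $k$ is as in Theorem 2.

### 3.1 Review of Recovery from Small Marginals

We extend partial aspects one item at a time, as in [3, 5]. To keep the slates small, we use the partial identification idea of Wigderson and Yehudayoff [18], in the following form.

Let $\mathcal C$ be a known family of at most $s$ sets, and let $g:\mathcal C\to\mathbb R$ be unknown. A *test* $(I,J)$ returns the sum of $g(b)$ over all $b\in\mathcal C$ with $b\cap I=J$.

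**Lemma 6.** *Let $D=\lfloor\log_2s\rfloor$. Using tests with $|I|\le D$ which depend only on $\mathcal C$, we can*

*(a) compute $g$ from at most $s$ exact tests;*

*(b) estimate every value of $g$ within $s^D\zeta$, from at most $s^D$ tests with error at most $\zeta$.*

**Proof:** An item belonging to some but not all of the sets divides the family into two sides. Call a side *small* if it has at most half of the sets.

(a) Passing repeatedly to a small side isolates one set after at most $D$ steps. Test it, remove it, and repeat. Later tests may include removed sets, whose known values we subtract.

(b) We use induction on $d\le D$, for subfamilies with fewer than $2^{d+1}$ sets. A single set needs one test. In a larger family, any two sets are separated by an item, so one of the two lies on a small side. Hence at most $s-1$ small sides cover all sets but one. Treat these sides recursively, adding the dividing item to their tests. The last value follows from the test with $I=\emptyset$. Both the number of tests and the error factor satisfy $e_d\le1+(s-1)e_{d-1}$ with $e_0=1$, so $e_d\le s^d$. $\Box$

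### 3.2 Four Steps for Recovering the Model

We first assume exact probabilities. Sets and tests are selected by fixed deterministic rules.

1. **Find a base triple.** Compute $M_Z$ for every four-set $Z\supset\{1,2\}$. If none has rank 13, return the Luce model with $v_x/v_1=p_{x1}/p_{1x}$. Otherwise, read $u_Z$ from the null vector of the first matrix of rank 13. Select a triple $B\subset Z$ which meets some aspect in exactly two items. From now on, scale $u$ so that $W(B)=1$.

2. **Find the sizes.** Fix $x_0\in B$, set $u(\Omega)=-f_{x_0}$, and write $m=m_u$. The null vectors of $M_{B\cup\{y\}}$, $y\notin B$, scaled to $W(B)=1$, give all the values $m(\{x\})=f_x-f_{x_0}$.

3. **Find intersections on demand.** When $u_T$ is needed, obtain $P_S$ for all $S\subseteq T$. Solve (5) for $m(S)$ in order of increasing size, using the coordinate where $|Q_S-P_S|$ is largest. Then apply (3).

4. **Grow the aspects of each item $x$.** Start with $X=\{x\}$, and maintain
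$$
\mathcal C=\{a\cap X:\ x\in a\in\mathcal A\}\cup\{X\},\qquad|\mathcal C|\le t+1.
$$
To add an item $y$, apply Lemma 6 with $s=|\mathcal C|$ to the two functions $b\mapsto u_{X\cup\{y\}}(b)$ and $b\mapsto u_{X\cup\{y\}}(b\cup\{y\})$. A test $(I,J)$ is one entry of $u_{I\cup\{x,y\}}$, which Step 3 supplies. Keep the extensions of positive weight, together with $X\cup\{y\}$. When $X=\Omega$, output the proper subsets in $\mathcal C$ and their weights.

**Proof of Theorem 2(a):** If $a$ is a shared aspect, some triple containing item 1 meets $a$ in exactly two items. Hence some $Z\supset\{1,2\}$ is informative. Lemmas 4 and 5 therefore justify Steps 1 and 2, and Lemmas 2 and 3 justify Step 3.

In Step 4, the negative entry $u(\Omega)$ contributes only to the set $X\cup\{y\}$, which is always kept. No other weight can cancel, so the invariant holds.

Steps 1 and 2 use $O(n^2)$ slates. By Lemma 6(a), Step 4 makes $O(n^2t)$ tests. Each involves at most $k$ items, and hence at most $2^k=O(t)$ slates and $\mathrm{poly}(t)$ operations. $\Box$

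### 3.3 Accuracy with Sampled Choices

Errors are amplified when we compute null vectors and when we divide by $\kappa(S)$. Let $\sigma(Z)$ be the 13th largest singular value of $M_Z$. Define

$$
\Gamma(\{x\})=1,\qquad\Gamma(S)=\frac8{\kappa(S)}\sum_{\emptyset\ne T\subsetneq S}\Gamma(T)\quad\text{for }|S|\ge2.
$$

**Lemma 7.** *Under the assumptions of Theorem 2(b):*

*(a) For an absolute constant $c_0$, with probability at least $1-\beta/3$, every informative $Z$ has $\sigma(Z)\ge\gamma:=\big(\beta/(nt\phi)\big)^{c_0}$.*

*(b) For $|S|\le k$, we have $\mathbf E\sqrt{\Gamma(S)}\le\Lambda^{|S|-1}$, where $\Lambda=12\cdot2^k(kt\phi)^2$.*

**Proof:** See Appendix B. $\Box$

**Lemma 8.** *Let $|S|\le k$ and $H\ge1$. Suppose that, for all nonempty $T\subseteq S$, we have $|m(T)|\le H$ and an estimate of $P_T$ with coordinate errors at most $\xi$. Suppose the singleton values of $m$ have errors at most $\xi_0$, where $4^kH\xi\le\xi_0\le1/\Gamma(S)$. Then Step 3, applied to the estimates, gives*

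$$
|\hat m(S)-m(S)|\le\Gamma(S)\,\xi_0.
$$

**Proof:** We use induction on $|S|$, noting that $\Gamma$ increases under inclusion. Let $|S|\ge2$. By (4), each coefficient $Q_T(x)-P_S(x)$ has error at most $2^k\xi\le\xi_0\le\kappa(S)/8$. Thus all estimated coefficients have magnitude at most 2, and the selected coefficient of $m(S)$ has magnitude at least $\kappa(S)/2$.

The true values of $m$ satisfy the estimated equation up to $4^kH\xi\le\xi_0$. Therefore

$$
|\hat m(S)-m(S)|\le\frac2{\kappa(S)}\Big(\xi_0+2\sum_{\emptyset\ne T\subsetneq S}\Gamma(T)\xi_0\Big)\le\Gamma(S)\xi_0.\qquad\Box
$$

**Proof of Theorem 2(b):** We run the four steps on empirical frequencies, with the following changes.

- A matrix is declared to have rank 13 if its estimated $\sigma(Z)$ exceeds $\gamma/2$.
- Null vectors are replaced by least right singular vectors.
- Step 4 uses Lemma 6(b), and a weight is declared positive if its estimate exceeds $1/(6t\phi)$.

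Let $\mathcal S$ be the family of slates used when all discrete decisions are correct. It depends only on $\mathcal A$, and $|\mathcal S|\le N$ for some $N=O(n^2(t+1)^k)$. For a sufficiently large absolute constant $c_1$, set

$$
\Gamma_*=\left(\frac{3N\Lambda^k}{\beta}\right)^2,\qquad\xi_0=\frac{\epsilon}{12\,t\phi\,(2t+2)^k\,\Gamma_*},\qquad\xi=\frac{\gamma\,\xi_0}{(t\phi)^{c_1}}.
$$

Offer each requested slate $\lceil\xi^{-2}\ln(6kN/\beta)\rceil$ times. Each of the following events fails with probability at most $\beta/3$:

- the event of Lemma 7(a);
- $\Gamma(S)\le\Gamma_*$ for all $S\in\mathcal S$, by Lemma 7(b) and Markov's inequality;
- all empirical frequencies on $\mathcal S$ have error at most $\xi$, by Hoeffding's inequality [7].

Assume that all three hold.

*Steps 1 and 2.* We have $\|\hat M_Z-M_Z\|=O(\xi)$, so all rank decisions are correct. If there is no shared aspect, every $p_{xy}\ge1/(2\phi)$, and the returned ratios have relative error $O(\phi\xi)\le\epsilon$.

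Otherwise, let $Z$ be informative and let $\hat w$ be a unit least right singular vector of $\hat M_Z$. Comparing it with $w=u_Z/\|u_Z\|_2$ gives $\|\hat M_Z\hat w\|=O(\xi)$, and hence $\|M_Z\hat w\|=O(\xi)$. So $\hat w$ is within $O(\xi/\gamma)$ of $\pm w$. Every nonzero entry of $w$ is at least $1/(4t\phi)$. Thresholding the magnitudes at half this value finds the support, and therefore $B$.

Since $W(B)/\|u_Z\|_2\ge3/(4t\phi)$, rescaling to $W(B)=1$ gives the singleton values of $m$ with error $O((t\phi)^2\xi/\gamma)\le\xi_0$.

*Steps 3 and 4.* Before rescaling, $3/\phi\le W(B)\le3t$. After rescaling, every aspect therefore has weight at least $1/(3t\phi)$, and $|m(T)|\le t\phi$. Since $4^k=O(t^2)$, Lemma 8 applies with $H=t\phi$. By (3), each test has error at most $2^k\Gamma_*\xi_0$. By Lemma 6(b), each weight computed in Step 4 has error at most

$$
(t+1)^k\,2^k\,\Gamma_*\,\xi_0=\frac{\epsilon}{12t\phi}.
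$$

By induction on $|X|$, all threshold decisions are correct. The final weights have relative error at most $\epsilon/4$.

The total number of choices is $N\lceil\xi^{-2}\ln(6kN/\beta)\rceil=(n/\beta)^{O(1)}(t\phi)^{O(k)}\epsilon^{-2}$, and the computation obeys a bound of the same form. We stop the learner if it exceeds this budget. $\Box$

## 4 Conclusion

Elimination by aspects explains substitution between items through the features they share. When these features are inferred from data, one needs to know whether the data determine them. For models on at least three items with private aspects, we have shown that the only generic obstructions are the three-item case and Luce's model. We have also found the exact slate size needed as a function of $t$, and a recovery procedure whose cost is polynomial in the number of items.

With exact probabilities, the cost is polynomial in $t$ as well. With sampled choices, our bound is quasi-polynomial in $t$, and we do not know whether this can be improved to a polynomial. Structures in which some items have no private aspect are not covered by our results.

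## Appendix A: Proof of Lemma 5

Relabel so that $Z=\{1,2,3,4\}$ and the restricted structure contains $\{1,2\}$ or $\{1,2,3\}$. The entries of $M_Z$ are rational in the restricted weights. Their denominators are products of the $W(S)$, which stay positive when shared weights are set to zero. It therefore suffices to give, in each case, one model with only that shared aspect for which the rank is 13. The statement about almost every $u$ then follows, because the entries of $u_Z$ are sums over disjoint groups of weights.

We omit braces when writing subsets. Let $M_Z\delta=0$, with $\delta(1234)=0$. We will show that $\delta$ is a multiple of $u$.

**Removing an item with no shared aspect.** Let $z$ be such an item, and let $B=Z\setminus\{z\}$. For nonempty $b\subseteq B$, define

$$
C_b=v_z+\sum_{a\cap b\ne\emptyset}u(a),\qquad\eta_b=\delta(b\cup\{z\}).
$$

By (1), $P_{b\cup\{z\}}=(v_z/C_b)P_{\{z\}}+(1-v_z/C_b)P_b$.

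Fix a nonempty $S\subseteq B$. Apply to $R_{S\cup\{z\}}(\delta)=0$ the linear map which sends $P_{\{z\}}$ to $P_S$ and fixes the other unit vectors. Subtracting the result from $R_S(\delta)=0$ and dividing by $v_z$ gives

$$
\sum_{b\subseteq B:\ b\cap S\ne\emptyset}\frac{\eta_b}{C_{b\cap S}}\,(P_{b\cap S}-P_S)=0.
$$

For $B=\{x,y,j\}$, the cases $S=\{x,y\}$ and $S=B$ read

$$
\frac{\eta_x+\eta_{xj}}{C_x\,p_{xy}}=\frac{\eta_y+\eta_{yj}}{C_y\,p_{yx}},\tag{6}
$$

$$
\Phi:=\sum_{\emptyset\ne b\subsetneq B}\frac{\eta_b}{C_b}P_b\quad\text{is a multiple of }P_B.\tag{7}
$$

**Case 1: a shared pair.** Take $v=(1,2,2,1)$ and $u(12)=1$.

First let $z=4$. Then $(C_1,C_2,C_3,C_{12},C_{13},C_{23})=(3,4,3,5,5,6)$ and $(p_{12},p_{13},p_{23})=(\frac13,\frac12,\frac35)$. Equations (6) and (7) become

$$
8(\eta_1+\eta_{13})=3(\eta_2+\eta_{23}),\qquad\eta_1+\eta_{12}=\eta_3+\eta_{23},\qquad\eta_2+\eta_{12}=2(\eta_3+\eta_{13}),
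$$

$$
\Phi=\Big(\frac{\eta_1}3+\frac{\eta_{12}}{15}+\frac{\eta_{13}}{10},\ \ \frac{\eta_2}4+\frac{2\eta_{12}}{15}+\frac{\eta_{23}}{10},\ \ \frac{\eta_3}3+\frac{\eta_{13}}{10}+\frac{\eta_{23}}{15}\Big)\propto(2,4,3).
$$

The first equation and $\Phi_2=2\Phi_1$ give $9\eta_{23}=28\eta_{13}$. Write $\eta_{13}=18s$ and $\eta_{23}=56s$. The three pair equations give $\eta_1=(3\eta_3-36s)/5$ and $\eta_{12}=(2\eta_3+316s)/5$. Then $3\Phi_1=2\Phi_3$ gives $\eta_3=17s$. Thus

$$
\big(\delta(14),\delta(24),\delta(34),\delta(124),\delta(134),\delta(234)\big)=s\,(3,0,17,70,18,56).\tag{8}
$$

Next let $z=3$, and redefine $\eta$, $C$ and $\Phi$ accordingly. Now $(C_1,C_2,C_4,C_{12},C_{14},C_{24})=(4,5,3,6,5,6)$, $(p_{12},p_{14},p_{24})=(\frac13,\frac23,\frac34)$, and $P_B\propto(4,8,3)$. Equation (6) gives

$$
5(\eta_1+\eta_{14})=2(\eta_2+\eta_{24}),\qquad3(\eta_1+\eta_{12})=8(\eta_4+\eta_{24}),\qquad\eta_2+\eta_{12}=5(\eta_4+\eta_{14}).
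$$

By (8), $(\eta_4,\eta_{14},\eta_{24})=s(17,18,56)$. Hence $(\eta_1,\eta_2,\eta_{12})=\frac s9(-52,-229,1804)$, and

$$
\Phi_1=\frac{\eta_1}4+\frac{\eta_{12}}{18}+\frac{2\eta_{14}}{15}=\frac{4897}{405}s,\qquad\Phi_4=\frac{\eta_4}3+\frac{\eta_{14}}{15}+\frac{\eta_{24}}{24}=\frac{46}5s.
$$

Equation (7) requires $3\Phi_1=4\Phi_4$, that is, $4897s=4968s$. So $s=0$, and $\delta$ is supported on the singletons and $12$.

Subtract a multiple of $u$ to make $\delta(4)=0$. The slates $34$, $14$, $24$ and $12$ give

$$
\delta(3)=0,\qquad\delta(1)+\delta(12)=0,\qquad\delta(2)+\delta(12)=0,\qquad\delta(2)=2\delta(1).
$$

Therefore $\delta=0$.

**Case 2: a shared triple.** Take $v=(1,2,3,1)$, $u(123)=1$ and $z=4$. Subtract a multiple of $u$ to make $\delta(4)=0$. The model on $B$ is Luce's model, and $C_b=2+v(b)$, where $v(b)=\sum_{x\in b}v_x$. Put $D_b=C_b\,v(b)$, so that

$$
(D_1,D_2,D_3,D_{12},D_{13},D_{23})=(3,8,15,15,24,35).
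$$

Equation (6) says that $(\eta_x+\eta_{xj})/D_x=(\eta_y+\eta_{yj})/D_y$. Subtracting the equation $\Phi_x/v_x=\Phi_y/v_y$ gives

$$
\eta_{xj}\Big(\frac1{D_x}-\frac1{D_{xj}}\Big)=\eta_{yj}\Big(\frac1{D_y}-\frac1{D_{yj}}\Big).\tag{9}
$$

For $j=1,2,3$, this reads $7\eta_{12}=3\eta_{13}$, $7\eta_{12}=\eta_{23}$ and $245\eta_{13}=81\eta_{23}$. The first two give $\eta_{23}=3\eta_{13}$, and $245\ne243$, so all three unknowns vanish. By (6), $(\eta_1,\eta_2,\eta_3)=s(3,8,15)$ for some $s$.

For nonempty $S\subseteq B$, let $g(S)$ be the sum of $\delta(a)$ over all $a\subseteq B$ meeting $S$. The coordinate of item 4 in $R_{S\cup\{4\}}(\delta)=0$ gives

$$
g(S)+26s=s\,C_S\Big(v(S)+\sum_{x\in B\setminus S}D_x\Big).
$$

For $S=1,2,3,12,13,23,123$, the values of $g(S)$ are therefore $s\,(46,54,44,64,46,30,22)$. Since $\delta_B(xy)=\delta(xy)=g(xj)+g(yj)-g(j)-g(B)$, we obtain

$$
\big(\delta_B(12),\delta_B(13),\delta_B(23)\big)=s\,(10,18,42).
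$$

On the other hand, the equations $R_S(\delta)=0$ for $S\subseteq B$ are (6) and (7) with $\eta$ replaced by $\delta_B$ and every $C_b$ replaced by 1. Thus (9) holds for $\delta_B$ with $D_b=v(b)$. It says that $\delta_B(xy)$ is proportional to $v_xv_y(v_x+v_y)$, that is, to $(6,12,30)$. Hence $s=0$. Then $g=0$, and inclusion–exclusion gives $\delta=0$. $\Box$

## Appendix B: Proof of Lemma 7

**(a)** Let $F$ be a nonzero polynomial with integer coefficients and degree at most $d$, in independent variables with densities at most $\phi$. We claim that

$$
\mathbf{Pr}\big(|F|<\theta^d\big)\le2d\phi\theta,\qquad0<\theta\le1.\tag{10}
$$

This is clear for constants. Otherwise, view $F$ as a polynomial of degree $d_1\ge1$ in one variable. Its leading coefficient $F_1$ is a nonzero integer polynomial of degree at most $d-d_1$ in the other variables. Condition on values of those variables with $F_1\ne0$. Except with probability at most $2d_1\phi\theta$, the remaining variable is at distance at least $\theta$ from all $d_1$ complex roots, and then $|F|\ge|F_1|\theta^{d_1}$. Induction on the number of variables proves (10).

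Fix an informative $Z$. The positive entries of $u_Z$ are independent, are at most $t$, and have densities at most $\phi$. Write the minor in Lemma 5 as $F/G$, where $F$ is a nonzero integer polynomial and $G$ is a product of the $W(S)$, $S\subseteq Z$. There are finitely many structures on four items, so both degrees are bounded by an absolute constant $d$. In particular, $G\le(4t)^d$.

The matrix $M_Z$ has bounded size and entries in $[-1,1]$. Therefore

$$
|F/G|\le\|M_Z\|^{12}\sigma(Z)=O(\sigma(Z)).
$$

Apply (10) with $\theta=\beta/(6d\phi n^4)$, and take a union bound over the at most $n^4$ sets $Z$. This proves (a) for a sufficiently large $c_0$.

**(b)** Let $2\le|S|\le k$ and $y\in S$, and condition on all weights except $v_y$. Since $W(S)\le kt$, Lemma 3 shows that $P_S(y)-Q_S(y)$ increases in $v_y$ with derivative at least $1/(\phi k^2t^2)$. Its conditional density is therefore at most $L=(kt\phi)^2$, and it lies in $[-1,1]$. Hence

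$$
\mathbf E\big[\kappa(S)^{-1/2}\ \big|\ \text{all weights except }v_y\big]\le L\int_{-1}^1|r|^{-1/2}\,dr=4L.\tag{11}
$$

For each nonempty $T\subsetneq S$, choose $y\in S\setminus T$. The quantity $\Gamma(T)$ does not depend on $v_y$. Subadditivity of the square root and (11) now give

$$
\mathbf E\sqrt{\Gamma(S)}\le\sqrt8\sum_{\emptyset\ne T\subsetneq S}\mathbf E\Big[\kappa(S)^{-1/2}\sqrt{\Gamma(T)}\Big]\le12L\sum_{\emptyset\ne T\subsetneq S}\mathbf E\sqrt{\Gamma(T)}.
$$

There are at most $2^k$ terms, and induction on $|S|$ completes the proof. $\Box$

## References

[1] R. R. Batsell, J. C. Polking, R. D. Cramer, and C. M. Miller. Useful mathematical relationships embedded in Tversky's elimination by aspects model. *Journal of Mathematical Psychology*, 47, 2003.

[2] A. R. Benson, R. Kumar, and A. Tomkins. On the relevance of irrelevant alternatives. In *WWW*, 2016.

[3] D. Chakrabarty and Z. Huang. Testing coverage functions. In *ICALP*, 2012.

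[4] F. Chierichetti, M. Giacchini, R. Kumar, A. Panconesi, and A. Tomkins. Tight bounds for learning RUMs from small slates. In *NeurIPS*, 2024.

[5] Z. Dvir, A. Rao, A. Wigderson, and A. Yehudayoff. Restriction access. In *ITCS*, 2012.

[6] D. Görür, F. Jäkel, and C. E. Rasmussen. A choice model with infinitely many latent features. In *ICML*, 2006.

[7] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

[8] T. Kahle. Neighborliness of marginal polytopes. *Beiträge zur Algebra und Geometrie*, 51, 2010.

[9] R. Kohli and K. Jedidi. Error theory for elimination by aspects. *Operations Research*, 63, 2015.

[10] P. Li and C. König. Accurate estimators for improving minwise hashing and b-bit minwise hashing. arXiv:1108.0895, 2011.

[11] R. D. Luce. *Individual Choice Behavior: A Theoretical Analysis*. Wiley, 1959.

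[12] S.-J. Park and S. Choi. A theoretical note on the number of free parameters in the elimination-by-aspects model. *Journal of Mathematical Psychology*, 57, 2013.

[13] S. Ragain and J. Ugander. Pairwise choice Markov chains. In *NIPS*, 2016.

[14] K. Tomlinson and A. R. Benson. Choice set optimization under discrete choice models of group decisions. In *ICML*, 2020.

[15] A. Tversky. Elimination by aspects: A theory of choice. *Psychological Review*, 79, 1972.

[16] A. Tversky. Choice by elimination. *Journal of Mathematical Psychology*, 9, 1972.

[17] A. Tversky and S. Sattath. Preference trees. *Psychological Review*, 86, 1979.

[18] A. Wigderson and A. Yehudayoff. Population recovery and partial identification. In *FOCS*, 2012.
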